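# Achievability in a Multicast Switch with Fanout Splitting and No Coding Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input-queued multicast crossbar switch with fanout splitting is considered, with the traffic given as an explicit list of flows. With intra-flow network coding, the rate region is known to be described by the stable set polytope of a small graph, and membership can be tested in polynomial time for any fixed number of inputs. Without coding, membership is shown to be NP-complete for two inputs and EXP-complete for three or more. It is also shown that the uncoded region of a $3\times N$ switch with at most $N$ flows can require size $2^{\Omega(N)}$ in any linear description by a stable set polytope, or by any other 0/1 polytope. These separations between coding and routing need no complexity assumption.

When the number of inputs may grow, the difficulty persists away from the boundary of the region. Approximating the uncoded speedup within a sufficiently small constant factor is PSPACE-complete.

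Finally, traffic patterns for $N\times N$ switches are given on which coding yields no gain in throughput. Under Bernoulli arrivals at any fixed load between an absolute constant $\rho_0<1$ and 1, their mean delay is $O(1)$ with coding and at least $2^{N/\mathrm{polylog}\,N}$ under every uncoded policy.

## I. Introduction

Network coding, introduced by Ahlswede *et al.* [1], can improve on routing in two ways. It can carry more traffic, and it can make the best way of carrying that traffic easier to find. For a single multicast in a wired network, the coded capacity is a minimum cut, whereas the routing capacity is a fractional Steiner tree packing, which is NP-hard to compute [12]. The routing problem still lies in NP, so this computational advantage depends on the conjecture that P ≠ NP.

In this paper, we study the second kind of benefit in the multicast crossbar switch. Marsan *et al.* [14] described the rate region of a switch that may split the fanout of a packet but may not code. Their description has exponential size, since it tracks every set of outputs that a packet may still have to reach. Kim, Sundararajan, Médard, Eryilmaz and Kötter [13] showed that with intra-flow coding this bookkeeping disappears. The region is then given by the stable set polytope of their *enhanced conflict graph*. They pointed out that no comparable characterization is known without coding.

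Is a simple description of the uncoded region waiting to be found, or does coding remove a real difficulty? If the difficulty is real, can it be avoided by giving up a little throughput? Does it affect the packets, or only the designer of the schedule? Our contributions are as follows.

1. We prove that achievability without coding is EXP-complete for every fixed number $K\ge3$ of inputs (Theorem 1). It therefore has no polynomial-time algorithm, whereas the coded problem has one. For $K=2$, we give a formula for the region and show that the problem is NP-complete (Theorem 3).
2. We prove that for three inputs, a description of the uncoded region of the kind given in [13] can require exponential size (Theorem 2). This holds however the graph is chosen.
3. When $K$ is part of the input, we prove that approximating the uncoded speedup within a sufficiently small constant factor is PSPACE-complete (Theorem 4).
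4. We construct patterns for $N\times N$ switches that can be stabilized without coding at every load below 1. At any fixed load in $[\rho_0,1)$, coding reduces their mean delay from $2^{N/\mathrm{polylog}\,N}$ to a constant (Theorem 5).

To our knowledge, earlier hardness results for this switch stop at NP-hardness. Andrews *et al.* [2] proved that multicast scheduling is NP-hard. Sundararajan *et al.* [21] proved the same for achievability without fanout splitting, where the region is again a stable set polytope. In other models, Papadimitriou and Tsitsiklis [15] proved that optimal control of closed queueing networks is EXP-complete. Shah *et al.* [17] showed, under complexity assumptions, that efficient schedulers cannot always keep queues small. Our delay bound applies to schedulers with unlimited computing power.

The paper is arranged as follows. Section II gives the model and the published results that we use. Section III studies an auxiliary problem about marginal distributions. Section IV embeds it in a switch with three inputs, and Section V gives a second embedding that tolerates spare slots. Section VI treats delay, and Section VII concludes.

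## II. Preliminaries

This section describes the switch (Section II-A), its two rate regions (Section II-B), and our tools (Section II-C). We write $[q]=\{1,\dots,q\}$.

### A. Multicast switch model

A $K\times N$ switch operates in slots. In a slot, each input sends at most one packet and each output listens to at most one input. Any number of outputs may listen to the same input.

**Definition 1 (*Traffic Pattern*).** A *flow* $f$ has an input, a nonempty *fanout* set $J_f$ of outputs, and a rational rate $r_f\ge 0$. The outputs in $J_f$ *want* $f$. A *traffic pattern* is a list of $m$ flows, and its size is the number of bits in the list. It is *admissible* if the total rate at each input and each output is at most 1.

Without coding, an input may send its packets in any order and any number of times. A packet is *delivered* once every output that wants it has heard it. With coding, an input may also send a linear combination of packets of one flow. A packet is then delivered once every output that wants it can decode it.

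**Definition 2 (*Speedup*).** Consider schedules that deliver $Fr_f$ packets of every flow $f$ in $T$ slots, where $F\ge1$ and all $Fr_f$ are integers. The infimum of $T/F$ is denoted $s_{fs}(\mathbf r)$ without coding and $s_{nc}(\mathbf r)$ with coding. The pattern is *achievable* if there is such a schedule with $T=F$, called a *frame*.

This is the frame-based notion used in [13]. Repeating a frame stabilizes the queues under Bernoulli arrivals of rates $\rho\mathbf r$, for every load $\rho<1$.

### B. Rate regions with and without coding

A *piece* is a pair $(f,S)$ with $\emptyset\ne S\subseteq J_f$. A *configuration* is a set of pieces with distinct inputs and disjoint sets $S$. A *splitting* of $f$ is a set of pieces $(f,S)$ whose sets $S$ partition $J_f$. The following is a form of the characterization in [14].

**Lemma 1.** *The value $s_{fs}(\mathbf r)$ is attained. It is the minimum of $\sum_c x_c$ over nonnegative weights $x_c$ on configurations and $y_{f,\Pi}$ on splittings such that*

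$$\sum_{\Pi}y_{f,\Pi}=r_f\ \text{ for each flow},\qquad \sum_{\Pi\ni(f,S)}y_{f,\Pi}\le\sum_{c\ni(f,S)}x_c\ \text{ for each piece}.\tag{1}$$

*Proof:* In a schedule, keep only the first reception of each packet at each output that wants it. Each slot then defines a configuration and each packet a splitting. Their counts, divided by $F$, satisfy (1).

Conversely, multiply a rational optimum by a common denominator $F$. Use configuration $c$ in $Fx_c$ slots, and split $Fy_{f,\Pi}$ packets of $f$ according to $\Pi$. By (1), each piece occurs at least as often as it is needed. ∎

Hence a pattern is achievable without coding exactly when $s_{fs}\le1$, and this can be decided in exponential time. For fixed inputs and fanouts of the flows, the *rate region* $\mathbf R_{fs}$ is the polytope of vectors $\mathbf r\ge0$ for which the minimum is at most 1.

The enhanced conflict graph $G$ has a vertex $(f,j)$ for each flow $f$ and each $j\in J_f$. Two vertices are adjacent if they have the same output, or if they belong to different flows of the same input. By [13], $s_{nc}$ is the fractional chromatic number of $G$ with weight $r_f$ on $(f,j)$. Thus $\mathbf r$ is achievable with coding exactly when this weight vector lies in the stable set polytope $STAB(G)$. We record an easy consequence.

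**Proposition 1.** *For fixed $K$, $s_{nc}$ can be computed in polynomial time.*

*Proof:* A stable set selects at most one flow at each input, and then each output independently selects at most one of those flows. Let $a$ range over the at most $(m+1)^K$ selections of flows. Let $t_a$ be the time spent on $a$, and let $z_{a,f,j}$ be the part of it in which output $j\in J_f$ listens to $f\in a$. Then $s_{nc}$ is the minimum of $\sum_a t_a$ over nonnegative variables with $\sum_f z_{a,f,j}\le t_a$ and $\sum_a z_{a,f,j}\ge r_f$. This linear program has polynomial size. ∎

### C. Tools from complexity theory

EXP is the class of problems decidable in time $2^{\mathrm{poly}}$, and PSPACE is the class decidable in polynomial space. By the time hierarchy theorem, P ≠ EXP. All distances between words are relative Hamming distances.

**Fact 1** (Chandra, Kozen and Stockmeyer [6]). *EXP is the class of languages accepted by alternating Turing machines in polynomial space.*

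**Fact 2** (Shamir [18], in the form given by Shen [19]). *For a quantified Boolean formula $\Theta$ there are efficiently computable integers $1\le g,D\le\mathrm{poly}(|\Theta|)$ with the following property. For every prime $p>D$, there is a test, running in time $\mathrm{poly}(|\Theta|,p)$, on transcripts $(a_0,\xi_0,\dots,a_{g-1},\xi_{g-1})$. Here each $a_j$ is a polynomial of degree at most $D$ over $\mathbb F_p$, and each challenge $\xi_j$ lies in $\mathbb F_p$.*

- *If $\Theta$ is true, each $a_j$ can be chosen as a function of $\xi_0,\dots,\xi_{j-1}$ so that the test always accepts.*
- *If $\Theta$ is false, each prefix $(a_0,\xi_0,\dots,a_j)$ has a set of at most $D$ "lucky" values, and in every accepted transcript some $\xi_j$ is lucky for its prefix.*

The lucky values are the points at which an incorrect polynomial $a_j$ agrees with the correct one.

**Fact 3** (Dinur [7, Section 9], using [4]). *There are a constant $\gamma>0$ and a polynomial-time algorithm that turns a satisfiable circuit of size $s$ into a 3-CNF formula of size $s\,\mathrm{polylog}\,s$, on the input variables and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input is at distance $\eta$ from the set of accepted inputs, then each of its extensions violates at least a fraction $\gamma\eta$ of the clauses.*

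This is the assignment tester of [7], with each constant-size constraint written as a bounded number of clauses.

**Fact 4** (Spielman [20]). *There are binary codes for $n$-bit messages with length $O(n)$ and distance bounded below by a positive constant. Their encoding circuits have size $O(n)$ and can be built in polynomial time.*

**Fact 5** (Margulis; Gabber and Galil [8]; see [9, Section 8]). *Let $\sigma_1,\dots,\sigma_4$ be the permutations of $\mathbb Z_M^2$ that send $(a,b)$ to $(a+2b,b)$, $(a+2b+1,b)$, $(a,b+2a)$ and $(a,b+2a+1)$. There is an absolute constant $\kappa>0$ such that $\sum_i|A\,\triangle\,\sigma_iA|\ge\kappa|A|$ whenever $|A|\le M^2/2$.*

## III. The Marginal Problem

With coding, an output only has to hear a flow often enough. Without coding, the different transmissions of one packet must fit together exactly. We isolate this requirement in a problem that does not mention switches.

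**Definition 3 (*Marginal Problem*).** An instance consists of two circuits that recognize nonempty sets $R_1,R_2\subseteq(\{0,1\}^n)^d$. The $d$ components of a tuple are its *registers*. For distributions $\mu_1$ on $R_1$ and $\mu_2$ on $R_2$, take the total variation distance between their marginals on register $i$, and average over $i$. Let $\Delta$ be the minimum of this average over $\mu_1,\mu_2$. The instance is *consistent* if $\Delta=0$.

**Definition 4 (*Pairing*).** A *$q$-pairing* consists of lists $X^h_1,\dots,X^h_q\in R_h$ for $h=1,2$, and permutations $\pi_1,\dots,\pi_d$ of $[q]$. A *defect* is a pair $(i,t)$ such that $X^1_t$ and $X^2_{\pi_i(t)}$ differ in register $i$.

A $q$-pairing with $e$ defects shows that $\Delta\le e/(dq)$, by taking the empirical distributions of the lists. A consistent instance has a rational solution, and hence a pairing without defects.

**Example 1.** Let $d=1$, $R_1=\{00,11\}$ and $R_2=\{01,10\}$. The uniform distributions agree on each single bit, but $\Delta=1$. In the patterns below, a coded schedule needs only agreement on single bits. An uncoded schedule needs agreement on whole registers.

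### A. Exact consistency

Take $d=4$, and write 0 for the all-zero string. A *rule* is a tuple $(a,b;a',b')$, with a left side and a right side. Its four *variants* are obtained by swapping, or not swapping, the two entries of each side. A nonempty set of rules defines an instance in which $R_1$ consists of all variants and $R_2$ consists of all tuples $(a,b,a,b)$. We make two observations.

**(O1)** If the instance is consistent, then in some nonempty subset of the rules, the same strings occur on left sides as on right sides. Indeed, under $\mu_1$, registers 1 and 3 have the same law, and so do registers 2 and 4. Take the rules that have a variant in the support of $\mu_1$.

**(O2)** Suppose that in a list of $Q$ rules, the multiset of left entries becomes the multiset of right entries after changing $j$ entries. Then there is a $4Q$-pairing with at most $4j$ defects. For the first list, take the four variants of each rule. For the second, replace each $(a,b,a',b')$ by $(a,b,a,b)$. Registers 3 and 4 of the first list hold each right entry twice. Every other register of either list holds each left entry twice. So only registers 3 and 4 need defects, at most $2j$ each.

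**Lemma 2.** *Deciding consistency is EXP-hard, even for $d=4$.*

*Proof:* By Fact 1, it suffices to reduce from acceptance of a word by an alternating polynomial-space machine. Give the machine a step counter, so that every computation halts. We may assume that each nonfinal state of the computation has two successors. Encode these states, including tape and counter, as nonzero strings of polynomial length $n$. Let $c_0$ be the initial state. The rules are:

- $(0,0;c_0,0)$;
- $(c,0;c',0)$ for an existential state $c$ and a successor $c'$;
- $(c,0;c',c'')$ for a universal state $c$ with successors $c',c''$;
- $(c,0;0,0)$ for a final accepting state $c$.

A circuit that recognizes their variants can be built in polynomial time.

If the machine accepts, take an accepting computation tree. List the first rule and one rule for each node of the tree. Each node contributes its state once on the left and once on the right. The two sides have equally many entries, so 0 is balanced too. By (O2) with $j=0$, the instance is consistent.

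Conversely, take the subset of rules given by (O1), and call a state *active* if it occurs in them. Every rule mentions a state, so there is an active state. One with the smallest counter occurs on a right side, and this can only be in the first rule. Thus $c_0$ is active. Every active state also occurs on a left side, so it is final and accepting, or existential with an active successor, or universal with both successors active. By downward induction on the counter, every active state is accepting. In particular $c_0$ is accepting. ∎

An inconsistent instance can be extremely close to consistent.

**Lemma 3.** *Let $n\ge2$ and $D=2^n-1$. There is an inconsistent instance with $d=4$ and circuits of size $O(n)$ that has a $4(2^D-1)$-pairing with at most four defects.*

*Proof:* Read strings as integers from 0 to $D$. Rule $c$ is $(c,0;c+1,c+1)$ for $1\le c<D$, and rule $D$ is $(D,0;0,0)$. In any nonempty subset of the rules, the smallest nonzero left entry occurs on no right side. By (O1), the instance is inconsistent.

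Now list $2^{c-1}$ copies of rule $c$, for each $c$. Each $c\ge2$ occurs $2^{c-1}$ times on both sides. The entry 1 occurs once on the left only, and 0 occurs once more on the right than on the left. Apply (O2) with $j=1$. ∎

### B. Approximate consistency

**Lemma 4.** *When $d$ is part of the input, it is PSPACE-hard to distinguish $\Delta=0$ from $\Delta\ge1/4$.*

The proof is in the appendix. It compares parallel transcripts of an interactive proof with their prefixes. This idea is due to Cai, Condon and Lipton [5], and was analyzed for no-signaling provers by Ito, Kobayashi and Matsumoto [11].

**Lemma 5.** *For every even $n$, there is a consistent instance with $d=5$ and circuits of size $O(n)$ in which every $q$-pairing with $q\le2^{n-1}$ has at least $\kappa q/8$ defects.*

*Proof:* Identify $\{0,1\}^n$ with $\mathbb Z_M^2$, where $M=2^{n/2}$. Number the registers from 0 to 4, and let

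$$R_1=\{(x,x,x,x,x)\},\qquad R_2=\{(y,\sigma_1y,\dots,\sigma_4y)\}.$$

Uniform $x$ and $y$ show that the instance is consistent.

In a $q$-pairing, let $a(x)$ and $b(y)$ be the multiplicities in the two lists. Let $e_i$ be the number of defects in register $i$, and $e=\sum_ie_i$. Then $\|a-b\|_1\le2e_0$ and $\|a-b\circ\sigma_i^{-1}\|_1\le2e_i$ for $i\ge1$. Each level set $A_j=\{y:b(y)\ge j\}$, $j\ge1$, has at most $q\le M^2/2$ elements. By Fact 5,

$$8e\ \ge\ \sum_{i=1}^4\|b-b\circ\sigma_i^{-1}\|_1=\sum_{j\ge1}\sum_{i=1}^4|A_j\,\triangle\,\sigma_iA_j|\ \ge\ \kappa\sum_{j\ge1}|A_j|=\kappa q.\qquad∎$$

## IV. Rate Region of a Switch with Few Inputs

In this section we embed the marginal problem in a switch with three inputs. One input acts as a clock that gives each slot a type. A packet from another input then stores a truth assignment in the types of the slots in which it is sent.

In all our constructions, every flow has one private output that wants no other flow. Thus the flows are distinct, and $m\le N$. We list only the remaining outputs.

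### A. A traffic pattern for three inputs

Fix an instance of the marginal problem. By adding a variable for each gate, convert the circuit for $R_h$ into a CNF formula $\varphi_h$ of linear size. Its variable set $V_h$ includes a variable $u^h_{ik}$ for bit $k$ of register $i$. The restrictions of its satisfying assignments to these variables are exactly the members of $R_h$. Take $V_1$ and $V_2$ disjoint.

We write $(v,b)$ for the literal "$v=b$". We may assume that every clause has at least two distinct literals, since a unit clause can be replaced by two clauses with a new variable.

The *types* are the literals $(v,b)$ with $v\in V_1\cup V_2$, together with $d$ *link types* $1,\dots,d$. Their number is $L=2|V_1|+2|V_2|+d$. The flows are as follows.

- Input 0 has a *clock flow* $c_a$ of rate $1/L$ for each type $a$.
- Input $h\in\{1,2\}$ has a *main flow* $P_h$ of rate $1/L$, and a unicast *filler* of rate $(L-|V_h|-d)/L$.

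For a set $A$ of types and a set $H\subseteq\{1,2\}$, let $O(A;H)$ be an output that wants $P_h$ for $h\in H$ and $c_a$ for $a\notin A$. We use these outputs:

- (a) $O(\{(v,0),(v,1)\};\{h\})$ for each $h$ and $v\in V_h$;
- (b) $O(\{i\};\{h\})$ for each $h$ and $i\in[d]$;
- (c) $O(C;\{h\})$ for each clause $C$ of $\varphi_h$, viewed as a set of literals;
- (d) $O(\{i,(u^1_{ik},b),(u^2_{ik},1-b)\};\{1,2\})$ for each $i$, $k$ and $b\in\{0,1\}$.

The load of $O(A;H)$ is $(L-|A|+|H|)/L\le1$, so the pattern is admissible. Input 0 is fully loaded, so both speedups are at least 1.

**Lemma 6.** *This pattern has the following properties.*

1. *If it is achievable without coding, the instance is consistent.*
2. *If there is a $q$-pairing with $e$ defects, then $s_{fs}\le1+e/(Lq)$.*
3. *It is always achievable with coding, by a frame of $2L$ slots.*

*Proof:* 1) A frame has $Lq$ slots for some integer $q$. Input 0 has $Lq$ packets, so it sends each exactly once and is never idle. Give a slot type $a$ if it carries a packet of $c_a$. There are $q$ slots of each type. Output $O(A;H)$ must listen to input 0 in every slot whose type is outside $A$. It can therefore hear main packets only in slots with types in $A$.

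By (a), each packet of $P_h$ is sent in a slot of type $(v,0)$ or $(v,1)$, for each $v\in V_h$. By (b), it is also sent in a slot of each link type. This accounts for $(|V_h|+d)q$ slots, which is all that the filler leaves free. Hence each packet is sent exactly once for each variable, exactly once for each link type, and never otherwise.

The literal types used by a packet of $P_h$ thus define an assignment to $V_h$. By (c), this assignment satisfies $\varphi_h$. The $q$ packets of $P_h$ therefore give a list $X^h_1,\dots,X^h_q\in R_h$. Each slot of link type $i$ carries one packet of each main flow, and these slots define a permutation $\pi_i$.

Suppose that two packets share a slot of type $i$ but differ in bit $k$ of register $i$. Choose $b$ so that the first has $u^1_{ik}=1-b$ and the second has $u^2_{ik}=b$. The output (d) with indices $i,k,b$ can hear either packet only in the shared slot, and it cannot hear both there. So the pairing has no defects.

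2) Extend each $X^h_t$ to a satisfying assignment $\alpha^h_t$. Index $Lq$ slots by pairs $(a,t)$, where $a$ is a type and $t\in[q]$. In slot $(a,t)$, input 0 sends a packet of $c_a$ to its whole fanout. Packet $t$ of $P_h$ is sent in slot $((v,\alpha^h_t(v)),t)$ for each $v\in V_h$. Slot $(i,t)$ carries packet $t$ of $P_1$ and packet $\pi_i(t)$ of $P_2$. The fillers use the remaining slots of their inputs.

Outputs (a), (b) and (c) are served. Consider an output (d) with indices $i,k,b$, and the two packets in a slot $(i,t)$ that is not a defect. If their common bit is $b$, the output hears the first packet in a literal slot and the second in slot $(i,t)$. If it is $1-b$, the roles are reversed. A literal slot carries at most one main packet, so these choices do not conflict.

At a defect $(i,t)$, the outputs (d) with index $i$ listen to the second packet. The first packet is repeated alone in one extra slot. The schedule has $Lq+e$ slots.

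3) Use the same clock schedule with $q=2$. Encode the two packets of $P_h$ with an MDS code of length $2(|V_h|+d)$, so that any two symbols determine both packets. Send one symbol in slot $((v,b),1)$ for each $v\in V_h$ and each $b$. Send one in each slot $(i,1)$ and $(i,2)$. This leaves exactly enough slots for the filler.

Each output (a), (b) or (c) hears at least two symbols. An output (d) hears one symbol of each main flow in literal slots. It takes a second symbol of $P_1$ in slot $(i,1)$, and a second symbol of $P_2$ in slot $(i,2)$. ∎

### B. Complexity of the rate region

We now state our main result.

**Theorem 1.** *For every fixed $K\ge3$, it is EXP-complete to decide whether a given traffic pattern in a $K\times N$ switch is achievable with fanout splitting and no coding. This holds even for admissible patterns that have at most $N$ flows, whose rates have a common denominator at most $N$, and that are achievable with coding by a frame of at most $2N$ slots.*

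*Proof:* Membership in EXP follows from Lemma 1. By parts 1 and 2 of Lemma 6, the pattern of Section IV-A is achievable without coding exactly when the instance is consistent. It is built in polynomial time, so hardness follows from Lemma 2. The restrictions follow from part 3 and $L\le m\le N$. Any additional inputs are left idle. ∎

Proposition 1 and the time hierarchy theorem now give an unconditional separation.

**Corollary 1.** *For $3\times N$ switches, achievability with coding can be decided in polynomial time. For some $c>0$, every deterministic algorithm that decides achievability without coding takes time at least $2^{N^c}$ on infinitely many of the patterns in Theorem 1.*

### C. There is no small graph-theoretic description

Theorem 1 rules out an efficiently constructible conflict graph unless NP = EXP. We next prove a lower bound that needs neither this assumption nor efficient construction.

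**Definition 5 (*0/1 Description*).** A *0/1 description* of a region $\mathbf R$ is an identity

$$\mathbf R=\{\mathbf r\ge0:\ A\mathbf x+B\mathbf r\le\mathbf c\ \text{ for some }\mathbf x\in P\}.$$

Here $P\subseteq\mathbb R^M$ is any polytope with 0/1 vertices, and $A,B,\mathbf c$ have integer entries of at most $b$ bits. The *size* of the description is $M+b$. The number of inequalities is unrestricted.

With $P=STAB(G)$, the characterization in [13] is a description of the coded region of size $O(mN)$. Definition 5 allows any other graph, and also the stable sets of any hypergraph.

**Theorem 2.** *For infinitely many $N$, there is a set of at most $N$ flows in a $3\times N$ switch for which every 0/1 description of $\mathbf R_{fs}$ has size $2^{\Omega(N)}$.*

*Proof:* Apply Section IV-A to the instance of Lemma 3, and let $\mathbf r$ be the resulting rate vector. Then $N=\Theta(n)$. With $D=2^n-1$, Lemma 6 gives

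$$1<s_{fs}(\mathbf r)\le1+\frac1{L(2^D-1)}\le1+2^{-D}.$$

Thus $\lambda^*=\max\{\lambda:\lambda\mathbf r\in\mathbf R_{fs}\}$ is a rational number in $[1-2^{-D},1)$. Its denominator is at least $2^D$, and so has at least $D$ bits.

Now take any 0/1 description. The polytope $P$ is defined by inequalities whose coefficients have $\mathrm{poly}(M)$ bits [16, Theorem 10.2]. The number $\lambda^*$ is the maximum of $\lambda$ over the polytope

$$\{(\mathbf x,\lambda):\ \mathbf x\in P,\ \ 0\le\lambda\le1,\ \ LA\mathbf x+\lambda B(L\mathbf r)\le L\mathbf c\}\subseteq\mathbb R^{M+1}.$$

The entries of $L\mathbf r$ are integers that are at most $L\le N$. The maximum is attained at a vertex, so by Cramer's rule $\lambda^*$ has $\mathrm{poly}(M,b,N)$ bits. Hence $\mathrm{poly}(M,b,N)\ge D=2^{\Omega(N)}$. ∎

### D. Two inputs

With two inputs, the region has a much simpler form. A *bundle* is a set of flows that includes a flow from each input, and whose fanouts have empty common intersection. Let $\nu(\mathbf r)$ be the maximum of $\sum_Bw_B$ over nonnegative weights on bundles with $\sum_{B\ni f}w_B\le r_f$ for every $f$.

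**Theorem 3.** *In a $2\times N$ switch, $s_{fs}(\mathbf r)=\sum_fr_f-\nu(\mathbf r)$. Deciding achievability without coding is NP-complete.*

The proof is in the appendix.

**Example 2.** Let input 1 have a broadcast of rate $r_0$. Let input 2 have a unicast of rate $r_j$ to each output $j$, and put $S=\sum_{j\ge1}r_j$. A bundle consists of the broadcast and at least two unicasts, so $\nu=\min(r_0,\,S/2,\,S-\max_{j\ge1}r_j)$. Therefore

$$s_{fs}=\max\big(S,\ r_0+S/2,\ r_0+\max_{j\ge1}r_j\big).$$

This recovers the uncoded region computed for this pattern in [13].

## V. Approximating the Speedup

The pattern of Section IV may become achievable after a very small increase in speedup. In this section we give a pattern whose structure survives a small constant fraction of spare slots. An assignment is now stored in a slot, with one input for each variable. Packets that are sent twice compare the assignments stored in two slots.

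### A. A robust traffic pattern

Fix an instance of the marginal problem. For an $n$-bit string $x$, let $E_0(x)$ consist of $x$, then its codeword from Fact 4, then enough zeros to double the length. Let $E_1(x)$ be the bitwise complement of $E_0(x)$. These $2^{n+1}$ words have length $\ell=O(n)$. Their pairwise distances are at least an absolute constant $\delta>0$.

Consider a circuit that accepts exactly the words

$$(E_z(x_1),\dots,E_z(x_d)),\qquad z\in\{0,1\},\quad(x_1,\dots,x_d)\in R_h.\tag{2}$$

It can read off $z$ and the $x_i$ and encode them again, so it needs only $O(dn)$ more gates than the circuit for $R_h$. Let $\psi_h$ be the formula that Fact 3 produces from it. Now $u^h_{ik}$ denotes the variable for bit $k\in[\ell]$ of the $i$th encoded register.

The *sites* of $\psi_h$ are its variables and its clauses. A variable has the label set $\{0,1\}$. A clause has the label set $\{\mathrm I,\mathrm{II},\mathrm{III}\}$, which names its three literals. Write $\Sigma_v$ for the label set of site $v$. The inputs are as follows.

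- A *clock input* has flows $c_1,c_2$ of rate $1/12$ and a flow $c_0$ of rate $10/12$.
- Each site $v$ has an input. It has a *label flow* $[v,\sigma]$ of rate $1/12$ for each $\sigma\in\Sigma_v$, and a filler of rate $1-|\Sigma_v|/12$.
- Each register $i$ has an input. It has a *link flow* $B_i$ of rate $1/12$, and a filler of rate $10/12$.

Besides the private outputs, there is one output that wants each of the following sets of flows:

- (a) $c_h$ and the filler of $v$, for each site $v$ of $\psi_h$;
- (b) $B_i$, $c_0$ and $c_{3-h}$, for each $i\in[d]$ and $h\in\{1,2\}$;
- (c) $[C,\sigma]$ and $[v,1-b]$, whenever literal $\sigma$ of clause $C$ is $(v,b)$;
- (d) $B_i$, $[u^1_{ik},b]$ and $[u^2_{ik},1-b]$, for each $i$, $k$ and $b$.

The pattern is admissible, and the clock input is fully loaded. A *$q$-batch* consists of $12qr_f$ packets of every flow $f$.

**Lemma 7.** *If the instance is consistent, the pattern is achievable without coding. In all cases, it is achievable with coding by a frame of 24 slots.*

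*Proof:* Take a $q$-pairing without defects. Encode $X^h_t$ as in (2) with $z=0$, and extend it to a satisfying assignment of $\psi_h$. Label each variable by its value and each clause by a true literal. This gives $q$ labelings of the sites of each formula.

Divide $12q$ slots into twelve blocks of $q$ slots. Two are the *main blocks* 1 and 2. The other ten are indexed by pairs $(h,\sigma)$ with $h\in\{1,2\}$ and $\sigma\in\{0,1,\mathrm I,\mathrm{II},\mathrm{III}\}$. The inputs act as follows.

- The clock sends $c_h$ in main block $h$, and $c_0$ in the other ten blocks.
- In slot $t$ of main block $h$, each site $v$ of $\psi_h$ sends a packet of the label flow given by the $t$th labeling. It sends the remaining packets of $[v,\sigma]$ in block $(h,\sigma)$.
- Packet $t$ of $B_i$ is sent in slot $t$ of main block 1 and in slot $\pi_i(t)$ of main block 2.
- The fillers use all remaining slots of their inputs.

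No filler of a site of $\psi_h$ is sent in main block $h$, so outputs (a) are served. An output (b) hears $B_i$ in main block $h$ and the clock elsewhere. The two flows at an output (c) never meet in a main block, since the clause is labeled by a true literal. Outside the main blocks they use different blocks.

The two label flows at an output (d) use disjoint sets of blocks. In the two slots of a packet of $B_i$, the variables $u^1_{ik}$ and $u^2_{ik}$ have equal values. So the output is free in one of these slots, and hears the packet there.

For the coded frame, take $q=2$ and any tuple in each $R_h$. Use its two encodings, with $z=0$ and $z=1$, to form the two labelings. Schedule everything except the link flows as above. Encode the two packets of $B_i$ with a $[4,2]$ MDS code over $\mathbb F_4$, and send the symbols in the four slots of the main blocks. An output (b) hears two symbols. Each $u^h_{ik}$ takes each value once in main block $h$. Hence an output (d) is free in one slot of each main block, and also hears two symbols. ∎

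**Lemma 8.** *Let $\Gamma=(24/\gamma+11)/\delta$ and $\varepsilon\ge0$. If a $q$-batch can be delivered without coding in at most $(12+\varepsilon)q$ slots, then there is a $q$-pairing with at most $\Gamma\varepsilon dq$ defects.*

*Proof:* We read assignments and permutations off the schedule, and then correct their errors.

*Good slots.* The clock input and each site input have $12q$ packets. At each of these inputs, at most $\varepsilon q$ packets are therefore sent more than once. Call a slot *good* for such an input if it carries a packet of that input which is sent only once. At most $2\varepsilon q$ slots are not good for the input. In a good slot, every output that wants the packet must listen to it.

Let $G_h$ be the set of slots that are good for the clock and carry $c_h$. Then $(1-\varepsilon)q\le|G_h|\le q$. Give the slots of $G_h$ distinct indices in $[q]$.

*Permutations.* Fix $i$. Let $a\le2\varepsilon q$ be the number of packets of $B_i$ that are sent in some slot which is not good for the clock. By (b), each of the other $q-a$ packets is sent both in $G_1$ and in $G_2$. Suppose that $a'$ of these are sent more than twice. The filler leaves at most $(2+\varepsilon)q$ slots, so

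$$a+2(q-a)+a'\le(2+\varepsilon)q.$$

Thus $a'\le3\varepsilon q$. At least $(1-5\varepsilon)q$ packets of $B_i$ are therefore sent once in $G_1$, once in $G_2$, and nowhere else. They define a matching between indices. Extend it to a permutation $\pi_i$ of $[q]$.

*Assignments.* A site $v$ of $\psi_h$ is *defined at $t$* if $t$ is the index of a slot of $G_h$ that is good for the input of $v$. Each site is undefined at no more than $3\varepsilon q$ indices. Where $v$ is defined, (a) prevents it from sending a filler packet, so it sends a label. Let $\alpha^h_t$ assign to each variable its label if it is defined at $t$, and 0 otherwise.

If a clause and its variables are all defined at $t$, then (c) shows that $\alpha^h_t$ satisfies the clause. So each clause is violated for at most $12\varepsilon q$ values of $t$.

Next fix $i$ and $k$. Suppose that $(t,\pi_i(t))$ belongs to the matching, that $u^1_{ik}$ is defined at $t$, and that $u^2_{ik}$ is defined at $\pi_i(t)$. If their labels differed, an output (d) would have to hear three packets that are sent only in these two slots. Hence

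$$\alpha^1_t(u^1_{ik})=\alpha^2_{\pi_i(t)}(u^2_{ik})\quad\text{for all but at most }11\varepsilon q\text{ values of }t.\tag{3}$$

*Error correction.* Let $w^h_t$ be the restriction of $\alpha^h_t$ to the variables $u^h_{ik}$. Let $\hat w^h_t$ be a nearest word of the form (2), and let $X^h_t\in R_h$ be the tuple it encodes. By Fact 3, the distance from $w^h_t$ to $\hat w^h_t$ is at most $12\varepsilon/\gamma$ on average over $t$.

These lists and the $\pi_i$ form a pairing, with $e$ defects, say. At a defect $(i,t)$, the $i$th encoded registers of $\hat w^1_t$ and $\hat w^2_{\pi_i(t)}$ are at distance at least $\delta$. Bound this distance by the triangle inequality through $w^1_t$ and $w^2_{\pi_i(t)}$, and average over all $i$ and $t$. Using (3), we obtain

$$\delta\,\frac e{dq}\le\frac{12\varepsilon}\gamma+11\varepsilon+\frac{12\varepsilon}\gamma.\qquad∎$$

### B. Complexity of approximation

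**Theorem 4.** *Let both $K$ and $N$ be part of the input. There is an absolute constant $\varepsilon_0>0$ such that it is PSPACE-hard to distinguish admissible patterns with $s_{fs}=1$ from those with $s_{fs}\ge1+\varepsilon_0$. This holds even when all rates are multiples of $1/12$ and coding achieves the pattern with a frame of 24 slots.*

*Conversely, for an admissible pattern, $s_{fs}$ can be approximated to additive error $\eta$ in space polynomial in the size of the pattern and in $1/\eta$.*

*Proof:* Apply Section V-A to the instances of Lemma 4. If $\Delta=0$, then $s_{fs}=1$ by Lemma 7. In general, an optimal schedule delivers some $q$-batch in $12qs_{fs}$ slots, so Lemma 8 gives $\Delta\le12\Gamma(s_{fs}-1)$. Hence $\Delta\ge1/4$ implies $s_{fs}\ge1+1/(48\Gamma)$. The upper bound is proved in the appendix. ∎

## VI. Network Coding and Delay

We now turn to online scheduling. In each slot, a packet of flow $f$ arrives with probability $\rho r_f$, independently across flows and slots. The switch starts empty. The *backlog* is the number of packets that have arrived and have not been delivered. Following Little's law, the *mean delay* is the long-run time average of the expected backlog, divided by the total arrival rate. We take the upper limit if the average does not converge. A policy is *stable* if its mean delay is finite.

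**Theorem 5.** *There are an absolute constant $\rho_0<1$ and, for infinitely many $N$, an admissible pattern in an $N\times N$ switch with $s_{fs}=s_{nc}=1$, such that the following hold for every $\rho\in[\rho_0,1)$.*

1. *There is a stable uncoded policy.*
2. *Every uncoded policy has mean delay at least $2^{N/\mathrm{polylog}\,N}$, even if it knows all future arrivals and has unlimited computing power.*
3. *There is a policy with intra-flow coding whose mean delay is $O(1/(1-\rho))$, uniformly in $N$.*

*Proof:* Apply Section V-A to the instance of Lemma 5, with $n$ large. By Fact 3, $n\le N\le n\,\mathrm{polylog}\,n$. There are at most $N$ inputs, and we add idle ones to make the switch square. Lemma 7 gives $s_{fs}=s_{nc}=1$.

*Parts 1 and 3.* Repeat a frame of length $F$. In each frame, serve up to $Fr_f$ of the packets of $f$ that were waiting at its start, padding with dummy packets as in [13]. The backlog of $f$ at frame boundaries satisfies $Q'=(Q-Fr_f)^++A$. Here $A\le F$ is independent of $Q$ and has mean $\rho Fr_f$. Hence

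$$E[Q'^2]\le E[Q^2]+2F^2-2(1-\rho)Fr_f\,E[Q].$$

Summing over frames bounds the time average of $E[Q]$ by $F/((1-\rho)r_f)$. Within a frame the backlog is at most $Q+F$. Since every $r_f\ge1/12$ and $\rho\ge\rho_0$, the mean delay is $O(F/(1-\rho))$. By Lemma 7, some finite $F$ works without coding, and $F=24$ works with coding.

*Part 2.* Let $q=2^{n-1}$, $\varepsilon_1=\kappa/(50\Gamma)$ and $T=\lfloor(12+\varepsilon_1)q\rfloor$. A $q$-batch cannot be delivered without coding in $T$ slots. Otherwise Lemma 8 would give a $q$-pairing with at most $\kappa q/10$ defects, contrary to Lemma 5.

Choose constants $\theta>0$ and $\rho_0<1$ with $\rho_0(12+\varepsilon_1)=12(1+3\theta)$. In any window of $T$ slots, flow $f$ has at least $12qr_f(1+2\theta)$ expected arrivals. There are at most $N$ flows, and $q$ is exponential in $n$. By the Chernoff bound, with probability at least $1/2$, every flow has at least $12qr_f(1+\theta)$ arrivals in the window.

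On this event, the backlog at the end of the window is at least $\theta q$. Otherwise, since $12r_f\ge1$, at least $12qr_f$ packets of each flow would have both arrived and been delivered inside the window. These packets would include a $q$-batch.

So the expected backlog is at least $\theta q/2$ at every time from $T$ onward. The total arrival rate is at most $N$. The mean delay is therefore at least $\theta2^{n-2}/N\ge2^{N/\mathrm{polylog}\,N}$. ∎

**Remark 1.** On these patterns, coding does not increase the sustainable load. A comparison of speedups alone would show no benefit from it. The whole gain in delay comes from coding pairs of packets over a field of four elements.

## VII. Conclusion

We have shown that the simple rate region of a coded multicast switch has no uncoded counterpart. With three inputs, membership in the uncoded region is EXP-complete, and its 0/1 descriptions can require exponential size. With many inputs, approximating the speedup within a small constant factor is PSPACE-complete. Loads a constant fraction below capacity can force nearly exponential delay, on patterns that coding serves with a frame of 24 slots.

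These are worst-case results, and the constants $\varepsilon_0$ and $1-\rho_0$ from our proofs are small. It remains open how large they can be made, and whether Theorems 4 and 5 have analogues for a fixed number of inputs.

## Appendix

### Proof of Lemma 4

We reduce from the truth of a quantified Boolean formula $\Theta$, using Fact 2. By adding rounds that the test ignores, we may assume that $g$ is prime. These rounds have no lucky values. Choose a prime $p$ with $6gD\le p\le12gD$.

Let $\omega$ be a tuple of $g$ accepted transcripts, indexed by $l\in\mathbb Z_g$. For $\alpha,\beta\in\mathbb Z_g$ and $c\in\mathbb F_p$, define a *view* $W_{\alpha,\beta,c}(\omega)$ as follows. For each $l$, put $j=\alpha+\beta l\bmod g$. The view records the prefix $(a_0,\xi_0,\dots,a_j)$ of transcript $l$ and its shifted challenge $\xi_j+c$.

There are $d=1+g^2p$ registers, padded to a common length. Each $\omega$ gives one tuple of $R_1$ and one of $R_2$. In both, the first register holds $\omega$. The register indexed by $(\alpha,\beta,c)$ holds $W_{\alpha,\beta,0}(\omega)$ in $R_1$, and $W_{\alpha,\beta,c}(\omega)$ in $R_2$. To make the sets nonempty, add $(\top,\dots,\top)$ to $R_1$ and $(\bot,\dots,\bot)$ to $R_2$, where $\top$ and $\bot$ are reserved strings. Circuits for both sets can be built in polynomial time.

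Suppose that $\Theta$ is true. Draw all challenges independently and uniformly, and choose the polynomials as in Fact 2. Given the prefixes in a view, its challenges are independent and uniform. Shifting them does not change the law of the view. Hence $\Delta=0$.

Suppose that $\Theta$ is false. Call a view *lucky* if one of its recorded challenges is lucky for its prefix. Declare $\top$ lucky and $\bot$ not lucky.

Fix $\omega$. Each transcript $l$ has a round $j_l$ with a lucky challenge. For uniform $\alpha,\beta$, the $g$ events $\alpha+\beta l=j_l$ are pairwise independent and have probability $1/g$. Their union has probability at least $1-\binom g2/g^2\ge1/2$. So in every tuple of $R_1$, at least half of the last $g^2p$ registers are lucky.

For fixed $\omega,\alpha,\beta$, at most $gD$ shifts $c$ give a lucky view. So in every tuple of $R_2$, at most a fraction $gD/p\le1/6$ of these registers are lucky. For any $\mu_1$ and $\mu_2$, the average total variation distance on these registers is therefore at least $1/3$. Thus $\Delta\ge\frac13\cdot\frac{d-1}d\ge\frac14$. ∎

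### Proof of Theorem 3

*Necessity:* Take a schedule that delivers $Fr_f$ packets of each flow in $T$ slots. Join two packets whenever they are sent in a common slot. A slot joins at most one pair, so a connected component with $k$ packets occupies at least $k-1$ slots. Different components occupy different slots.

Suppose that a component occupies exactly $k-1$ slots. Then $k\ge2$, so it has packets from both inputs. No output wants all its packets, since that would take $k$ slots. Its flows therefore form a bundle. Flow $f$ meets at most $Fr_f$ components, so there are at most $F\nu$ components of this kind. Hence $T\ge F(\sum_fr_f-\nu)$.

*Sufficiency:* Take one packet from each flow of a bundle $B$. Choose a tree on these packets in which every edge joins packets of different inputs. Use one slot for each of its $|B|-1$ edges, and send both endpoints in that slot. For each output, root the tree at a packet that the output does not want. The output hears each packet that it wants on the edge to that packet's parent.

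Scale a rational optimal weighting of bundles to integers, and serve each copy of a bundle in this way. Send every remaining packet in a slot of its own. This meets the bound.

*Complexity:* A basic optimal weighting uses at most $m$ bundles and has polynomially many bits, so achievability is in NP. For hardness, take a CNF formula $\varphi_1$ and use the pattern of Section IV-A with $d=0$, omitting input 2 and $\varphi_2$. The proof of parts 1 and 2 of Lemma 6 shows that this two-input pattern is achievable exactly when $\varphi_1$ is satisfiable. ∎

### Proof of the upper bound in Theorem 4

We approximate an exponentially large linear program by a computation of polynomial depth. Ito [10] used this approach for no-signaling games.

Consider the following zero-sum game. The minimizing player chooses $w=(c,(\Pi_f)_f)$, which consists of a configuration and a splitting of each flow. The maximizing player chooses a set $Z$ of pieces. The payoff is

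$$u(w,Z)=K\cdot\mathbf 1[c\ne\emptyset]+\sum_fr_f\,|\Pi_f\cap Z|-K\,|c\cap Z|.$$

By admissibility, $|u|\le U:=K(1+N+K)$ and $s_{fs}\le\sum_fr_f\le K$.

Given a distribution of $w$, put $x_c=K\Pr(c)$ for $c\neq\emptyset$, and $y_{f,\Pi}=r_f\Pr(\Pi_f=\Pi)$. A best response is the set of pieces whose inequality in (1) is violated. Its payoff is $\sum_cx_c$ plus the total violation. This is at least $s_{fs}$, since a violation can be repaired by adding the same weight to the configuration consisting of that piece alone. An optimum of (1) gives equality. So the value of the game is $s_{fs}$.

Apply the multiplicative weights rule with a rational parameter $0<\zeta\le1/2$. In round $t$, give $w$ the weight

$$\prod_{\tau<t}\big(1-\zeta\,u(w,Z_\tau)/U\big),$$

and let $Z_t$ be the above best response to the normalized weights. Let $W$ be the number of choices of $w$. By [3, Theorem 2.1], the average expected payoff over $T$ rounds exceeds that of the best fixed $w$ by at most $U(\zeta+\ln W/(\zeta T))$. It therefore lies between $s_{fs}$ and $s_{fs}+U(\zeta+\ln W/(\zeta T))$. Since $U$ and $\ln W$ are polynomial in the size of the pattern, polynomial values of $1/\zeta$ and $T$ give error $\eta$.

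The weights in one round have a common denominator with polynomially many bits. To decide whether a piece lies in $Z_t$, enumerate all $w$ and compare two sums of weights. To compute one weight, make polynomially many recursive membership queries to the sets $Z_\tau$ with $\tau<t$. The recursion has depth at most $T$, and each level uses polynomial space. The expected payoffs are computed in the same way. ∎
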